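\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of the Li--Zhang theorem on hierarchic control of coupled fourth order parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Zhang proved a Stackelberg--Nash null controllability theorem for two coupled fourth order parabolic equations. They assume that the coupling coefficient has a fixed sign and stays away from zero on an open part of the leader's region, and that the followers' costs carry large penalties and a sufficiently strong exponential weight in time. We give a short proof under these assumptions. The followers' response is treated as a small source term, so that a contraction reduces the game to an observability inequality for the system without followers. That inequality follows from the scalar Carleman estimate of Guerrero and Kassab by one integration by parts. The original hypotheses that the two observation domains coincide and meet the leader's region are not needed.
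\end{abstract}

\section{Introduction and main result}

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb{R}^N$, $N\geq2$, with sufficiently smooth boundary. We write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The sets $\omega$, $\omega_i$ and $O_{i,d}$ are nonempty open subsets of $\Omega$, and $\chi_B$ is the indicator function of $B$. The indices $i,j,k$ take the values $1$ and $2$.

The system under study is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_{1,t}+\Delta^2y_1+a_{11}y_1+a_{12}y_2=g\chi_\omega+h_1\chi_{\omega_1}+h_2\chi_{\omega_2}&\mbox{in }Q,\\[1mm]
y_{2,t}+\Delta^2y_2+a_{21}y_1+a_{22}y_2=0&\mbox{in }Q,\\[1mm]
y=\Delta y=0&\mbox{on }\Sigma,\\[1mm]
y(0)=y^0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
with state $y=(y_1,y_2)$, coefficients $a_{jk}\in L^\infty(Q)$ and initial datum $y^0\in L^2(\Omega)^2$. The leader chooses $g\in H_0=L^2(\omega\times(0,T))$, and the $i$th follower chooses $h_i\in H_i=L^2(\omega_i\times(0,T))$. Their costs are
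\[
J(g)=\frac12\int_{\omega\times(0,T)}|g|^2\,dxdt
\]
and
\[
J_i(g;h_1,h_2)=\frac{\alpha_i}{2}\int_{O_{i,d}\times(0,T)}|y-y_d^i|^2\,dxdt
+\frac{\mu_i}{2}\int_{\omega_i\times(0,T)}\rho_*^2|h_i|^2\,dxdt .
\]
Here $\alpha_i,\mu_i>0$, the targets $y_d^i$ belong to $L^2(O_{i,d}\times(0,T))^2$, and
\begin{equation}\label{rho}
\rho_*(t)=\exp\Big(\frac{\kappa}{\sqrt{t(T-t)}}\Big),\qquad \kappa>0.
\end{equation}
Since $\rho_*$ is unbounded, $J_i$ may take the value $+\infty$.

\begin{definition}
A pair $(\bar h_1,\bar h_2)\in H_1\times H_2$ is a \emph{Nash equilibrium} associated with $g$ if $\bar h_1$ minimizes $J_1(g;\cdot,\bar h_2)$ over $H_1$ and $\bar h_2$ minimizes $J_2(g;\bar h_1,\cdot)$ over $H_2$.
\end{definition}

There are two things to prove. The followers must have an equilibrium for each $g$, and the leader, anticipating it, must be able to bring the state to rest at least cost.

\begin{theorem}\label{main}
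Suppose that, for some nonempty open set $\omega_0\subset\omega$ and some $a_0>0$,
\begin{equation}\label{sign}
a_{21}\geq a_0\ \mbox{ in }\omega_0\times(0,T)\qquad\mbox{or}\qquad -a_{21}\geq a_0\ \mbox{ in }\omega_0\times(0,T).
\end{equation}
Then there are $\kappa_0,\varepsilon_0>0$, depending only on $\Omega,\omega,\omega_0,T$ and the $a_{jk}$, such that if
\[
\kappa\geq\kappa_0\qquad\mbox{and}\qquad \varepsilon:=\frac{\alpha_1}{\mu_1}+\frac{\alpha_2}{\mu_2}<\varepsilon_0,
\]
the following holds for all $y^0\in L^2(\Omega)^2$ and $y_d^i\in L^2(O_{i,d}\times(0,T))^2$.
\begin{itemize}
\item[\rm(i)] Every $g\in H_0$ has exactly one Nash equilibrium $(\bar h_1(g),\bar h_2(g))$.
\item[\rm(ii)] There are controls $g\in H_0$ for which the solution of \eqref{sys} with $h_i=\bar h_i(g)$ satisfies $y(T)=0$. Among them, exactly one minimizes $J$.
\end{itemize}
\end{theorem}

\begin{remark}
This contains the main theorem of Li and Zhang \cite[Theorem 1.1]{LZ}. They assume in addition that $\omega_i\cap\omega=\emptyset$ and $O_{1,d}=O_{2,d}=O_d$, and they impose \eqref{sign} on $\omega_0=O_d\cap\omega\neq\emptyset$. Their weight is $\rho_*=\exp(\frac s2\max_{\overline\Omega}\sigma)$, with $\sigma$ as in \eqref{weights} below and with the Carleman parameters $s,\lambda$ taken sufficiently large \cite[Proposition 4.1]{LZ}. This is \eqref{rho} with
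\[
\kappa=\frac s2\max_{\overline\Omega}\big(e^{4\lambda\|\eta\|_\infty}-e^{\lambda(2\|\eta\|_\infty+\eta)}\big)\geq\frac{s\lambda}{2}\|\eta\|_\infty .
\]
Thus $\kappa\geq\kappa_0$ for all large $s,\lambda$, whichever admissible $\eta$ is used. The condition $\varepsilon<\varepsilon_0$ is their hypothesis that $\mu_1$ and $\mu_2$ are large.
\end{remark}

Hierarchic control of partial differential equations goes back to Lions \cite{L}. Stackelberg--Nash exact controllability was obtained for second order parabolic equations in \cite{AFS}, for coupled systems in \cite{HTP}, and for a single fourth order equation in \cite{YL}. Follower costs with a singular weight in time were used for coupled systems in \cite{HT}. The usual method is to derive a forward--backward optimality system and to prove a Carleman estimate for its adjoint. It is the method of \cite{LZ}, and also of the later work \cite{EO} on coupled stochastic equations. In \cite{LZ} the adjoint has six equations, which become four when $O_{1,d}=O_{2,d}$. The scalar Carleman estimate is applied to all four, and three local terms are removed. A second family of weights then leads to observability, and the control is obtained from a dual minimization problem.

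Our proof separates the game from the Carleman estimate. At equilibrium the followers exert the force $\rho_*^{-2}R(y)$, where $R$ is an affine map with Lipschitz constant $O(\varepsilon)$. In the absence of followers, the leader can reach zero in spite of any prescribed force $\rho_*^{-2}f$ with $f\in L^2(Q)$, by a control that is Lipschitz in $f$. It remains to solve $f=R(y)$, and the contraction principle does this. The forward--backward system and its adjoint therefore never appear. Only one local term has to be removed, and this can be done after the Carleman parameters have been fixed.

The closest precedent we know is due to Hern\'andez-Santamar\'ia and Peralta \cite[Theorem 1.5 and Section 5]{HP}. For the scalar heat equation with boundary controls and weighted followers, they observed that only the backward equation of the coupled adjoint needs a Carleman estimate, the others being handled by energy estimates. Our contraction exploits the same effect of the weight, directly on the state equation. The tools are classical. Controlling a system with a rapidly decaying source and then taking a fixed point is the scheme of \cite{FI} and of the source term method \cite{LTT}. The construction of the control operator is Douglas's factorization argument \cite{D}, and the multiplier in Section 4 is the usual one for cascade systems \cite{GT}. All these steps are carried out below. Beyond standard linear parabolic theory, we quote only the Carleman estimate for one equation from \cite{GK}, together with its weight function. The proof in \cite{LZ} starts from the same estimate.

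Section 2 describes the equilibrium. Section 3 reduces Theorem \ref{main} to an observability inequality for two backward equations. Section 4 gives a Carleman estimate for these equations, and Section 5 deduces the observability inequality.

\section{Nash equilibrium of the followers}

\subsection{The state equation}

Controls and targets are extended by zero to $Q$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)$ or $L^2(Q)^2$, and add a subscript $\Omega$ for those of $L^2(\Omega)^2$.

With the boundary conditions in \eqref{sys}, $\Delta^2$ is the square of the Dirichlet Laplacian, and the zero order terms are a bounded perturbation of it. Hence, if the right-hand side of the first equation is replaced by any $u\in L^2(Q)$, there is a unique weak solution $y\in C([0,T];L^2(\Omega)^2)$. It depends linearly and continuously on $(y^0,u)$. We write it as
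\[
y=z+Su,
\]
where $z$ is the solution for $u=0$. The norm $\|S\|$ and the adjoint $S^*$ refer to $S$ as an operator from $L^2(Q)$ to $L^2(Q)^2$. The solution of \eqref{sys} is $y=z+S(g+h_1+h_2)$.

\subsection{Existence, uniqueness and expression of the equilibrium}

For $y\in L^2(Q)^2$ set
\[
R_i(y)=-\frac{\alpha_i}{\mu_i}\,\chi_{\omega_i}S^*\big(\chi_{O_{i,d}}(y-y_d^i)\big)\in H_i,\qquad R=R_1+R_2 .
\]
The map $R$ is affine, and
\begin{equation}\label{lip}
\|R(y)-R(\tilde y)\|\leq\varepsilon\|S\|\,\|y-\tilde y\| .
\end{equation}

\begin{proposition}\label{nash}
Let $\varepsilon\|S\|^2<1$. Then each $g\in H_0$ has exactly one Nash equilibrium. It is given by $\bar h_i=\rho_*^{-2}R_i(y)$, where the associated state $y$ is the unique solution in $L^2(Q)^2$ of
\begin{equation}\label{fix}
y=z+S\big(g+\rho_*^{-2}R(y)\big).
\end{equation}
Moreover, $g\mapsto y(T)$ is a continuous affine map from $H_0$ to $L^2(\Omega)^2$.
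\end{proposition}

\begin{proof}
Fix $g$ and the control of the other follower. Since $0<\rho_*^{-1}\leq1$, the cost $J_i$ is finite exactly at the controls $h_i=\rho_*^{-1}v$ with $v\in H_i$. As a function of $v$,
\[
J_i=\frac{\alpha_i}{2}\|\chi_{O_{i,d}}(y-y_d^i)\|^2+\frac{\mu_i}{2}\|v\|^2
\]
is convex and differentiable on $H_i$, with gradient $\mu_i\big(v-\rho_*^{-1}R_i(y)\big)$. So a pair $(h_1,h_2)$ with state $y$ is an equilibrium if and only if $h_i=\rho_*^{-2}R_i(y)$ for $i=1,2$. Equilibria thus correspond bijectively to solutions of \eqref{fix}.

By \eqref{lip}, equation \eqref{fix} has the form $y=Ly+b+Sg$, where $b$ is independent of $g$ and $L$ is linear with $\|L\|\leq\varepsilon\|S\|^2<1$. Its unique solution is $y=(\mathrm{Id}-L)^{-1}(b+Sg)$. It follows that $y$, then the force $g+\rho_*^{-2}R(y)$, and then $y(T)$ are continuous affine functions of $g$.
\end{proof}

\section{Reduction of the leader's problem}

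The adjoint of the system without followers is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-\psi_{1,t}+\Delta^2\psi_1+a_{11}\psi_1+a_{21}\psi_2=0&\mbox{in }Q,\\[1mm]
-\psi_{2,t}+\Delta^2\psi_2+a_{12}\psi_1+a_{22}\psi_2=0&\mbox{in }Q,\\[1mm]
\psi=\Delta\psi=0&\mbox{on }\Sigma,\\[1mm]
\psi(T)=\psi^T&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
We always take $\psi^T\in C_0^\infty(\Omega)^2$. By parabolic regularity, $\psi_1$ and $\psi_2$ then belong to
\[
W=\big\{\varphi\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^4(\Omega)):\ \varphi=\Delta\varphi=0\mbox{ on }\Sigma\big\}.
\]
Testing the equations for $y=z+Su$ against $\psi$ gives
\begin{equation}\label{dual}
(y(T),\psi^T)_\Omega=(y^0,\psi(0))_\Omega+(u,\psi_1).
\end{equation}

\begin{proposition}\label{red}
Suppose that, for some $M>0$, all solutions of \eqref{adj} satisfy
\begin{equation}\label{obs}
\|\psi(0)\|_\Omega^2+\|\rho_*^{-2}\psi_1\|^2\leq M^2\|\chi_\omega\psi_1\|^2 .
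\end{equation}
If $\varepsilon(1+M)\|S\|^2<1$, then assertions {\rm(i)} and {\rm(ii)} of Theorem \ref{main} hold.
\end{proposition}

\begin{proof}
Assertion (i) is contained in Proposition \ref{nash}. We prove (ii).

\emph{Step 1: control against a prescribed force.}
By \eqref{obs}, the rule
\[
E(\chi_\omega\psi_1)=\big(\psi(0),\rho_*^{-2}\psi_1\big)
\]
defines a linear map of norm at most $M$ from a subspace of $H_0$ into $L^2(\Omega)^2\times L^2(Q)$. Extend $E$ by continuity to the closure of this subspace, and by zero on its orthogonal complement. For $f\in L^2(Q)$ put
\[
G(f)=-E^*(y^0,f)\in H_0 .
\]
The map $G$ is $M$-Lipschitz, and
\[
(G(f),\psi_1)=(G(f),\chi_\omega\psi_1)=-(y^0,\psi(0))_\Omega-(\rho_*^{-2}f,\psi_1).
\]
So the right-hand side of \eqref{dual} vanishes for $u=G(f)+\rho_*^{-2}f$. As the data $\psi^T$ are dense in $L^2(\Omega)^2$,
\begin{equation}\label{null}
y=z+S\big(G(f)+\rho_*^{-2}f\big)\quad\Longrightarrow\quad y(T)=0 .
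\end{equation}

\emph{Step 2: choice of the force.}
By \eqref{lip}, the map
\[
y\longmapsto z+S\big(G(R(y))+\rho_*^{-2}R(y)\big)
\]
is Lipschitz on $L^2(Q)^2$ with constant $\varepsilon(1+M)\|S\|^2<1$. Let $y$ be its fixed point, and set $g=G(R(y))$. Then $y$ solves \eqref{fix}, so it is the state produced by $g$ and its Nash equilibrium. By \eqref{null} with $f=R(y)$, we have $y(T)=0$.

\emph{Step 3: least cost.}
By Step 2 and Proposition \ref{nash}, the controls $g$ whose equilibrium state vanishes at time $T$ form a nonempty closed affine subspace of $H_0$. Such a set has exactly one element of least norm.
\end{proof}

\section{Carleman estimate of the adjoint system}

From now on we assume \eqref{sign}. Choose open balls $\omega'\Subset\omega''\Subset\omega_0$. There is $\eta\in C^4(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\partial\Omega$ and $\nabla\eta\neq0$ in $\overline\Omega\setminus\omega'$ (see \cite{FI,GK}). For $\lambda\geq1$ define
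\begin{equation}\label{weights}
\sigma(x,t)=\frac{e^{4\lambda\|\eta\|_\infty}-e^{\lambda(2\|\eta\|_\infty+\eta(x))}}{\sqrt{t(T-t)}},\qquad
\tau(x,t)=\frac{e^{\lambda(2\|\eta\|_\infty+\eta(x))}}{\sqrt{t(T-t)}} .
\end{equation}
We have $\tau\geq2/T$ and $\sigma\geq(e^{\lambda\|\eta\|_\infty}-1)\tau$. Consequently,
\begin{equation}\label{bdd}
e^{-s\sigma}\tau^m\in L^\infty(Q)\qquad\mbox{for all }s>0,\ m\in\mathbb{R}.
\end{equation}
In particular, the following quantity is finite for $\varphi\in W$:
\begin{align*}
I(\varphi)=\int_Qe^{-2s\sigma}\Big[&(s\tau)^6|\varphi|^2+(s\tau)^4|\nabla\varphi|^2+(s\tau)^3|\Delta\varphi|^2+(s\tau)^2|\nabla^2\varphi|^2\\
&+s\tau|\nabla\Delta\varphi|^2+(s\tau)^{-1}\big(|\varphi_t|^2+|\Delta^2\varphi|^2\big)\Big]\,dxdt .
\end{align*}
We need the estimate of Guerrero and Kassab for one value of $\lambda$ only, so we include its powers of $\lambda$ in the constant.

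\begin{lemma}[Guerrero and Kassab \cite{GK}]\label{gk}
For each sufficiently large $\lambda$ there are $s_0,C_0>0$ such that, for all $s\geq s_0$ and $\varphi\in W$,
\[
I(\varphi)\leq C_0\Big(\int_{\omega''\times(0,T)}e^{-2s\sigma}(s\tau)^7|\varphi|^2\,dxdt+\int_Qe^{-2s\sigma}|\varphi_t-\Delta^2\varphi|^2\,dxdt\Big).
\]
\end{lemma}

Put $a=\big(\sum_{j,k}\|a_{jk}\|_\infty^2\big)^{1/2}$. Fix $\lambda$ as in the lemma, and then fix $s\geq s_0$ such that
\begin{equation}\label{s}
(2s/T)^6\geq2C_0a^2 .
\end{equation}
The constants $C$ below may depend on $s$ and $\lambda$, but not on $\varphi$ or $\psi$.

\begin{proposition}\label{carl}
Under \eqref{sign} and \eqref{s}, all solutions of \eqref{adj} satisfy
\[
I(\psi_1)+I(\psi_2)\leq C\|\chi_\omega\psi_1\|^2 .
\]
\end{proposition}

\begin{proof}
Let $X=I(\psi_1)+I(\psi_2)<\infty$. Take $\xi\in C_0^\infty(\omega_0)$ with $\xi\geq0$ and $\xi=1$ on $\omega''$, and set
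\[
w=\xi\, e^{-2s\sigma}(s\tau)^7 .
\]
Apply Lemma \ref{gk} to $\psi_1$ and $\psi_2$ and add the results. The zero order terms in \eqref{adj} contribute at most $C_0a^2\|e^{-s\sigma}\psi\|^2$, which is at most $X/2$ by \eqref{s}. Hence
\begin{equation}\label{two}
X\leq2C_0\int_Qw\,(\psi_1^2+\psi_2^2)\,dxdt .
\end{equation}

Let $P=\partial_t+\Delta^2+a_{11}$. Multiply the first equation of \eqref{adj} by $w\psi_2$ and integrate by parts. There are no boundary terms, because $w$ vanishes near $\Sigma$ and tends to zero uniformly as $t\to0$ and $t\to T$. By \eqref{sign},
\[
a_0\int_Qw\psi_2^2\,dxdt\leq\Big|\int_Qa_{21}w\psi_2^2\,dxdt\Big|=\big|(\psi_1,P(w\psi_2))\big| .
\]
Since $\xi$ is supported in $\omega$, \eqref{two} and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
X\leq C\|\chi_\omega\psi_1\|\,\big(\|w\psi_1\|+\|P(w\psi_2)\|\big).
\end{equation}

It remains to bound the last factor. The space derivatives of $\sigma$ and $\tau$ of order at most four are $O(\tau)$, and their first time derivatives are $O(\tau^3)$. Together with \eqref{bdd}, this yields
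\begin{equation}\label{w}
|w_t|+\sum_{|\beta|\leq4}|\partial_x^\beta w|\leq Ce^{-2s\sigma}\tau^{11}\leq Ce^{-s\sigma}\tau^{-1/2}.
\end{equation}
For $\varphi\in W$, Leibniz's rule gives
\begin{align*}
P(w\varphi)={}&w(\varphi_t+\Delta^2\varphi)+4\nabla w\cdot\nabla\Delta\varphi+2\Delta w\,\Delta\varphi\\
&+4\nabla^2w:\nabla^2\varphi+4\nabla\Delta w\cdot\nabla\varphi+(Pw)\varphi .
\end{align*}
The function $\varphi$ and each of its derivatives on the right occur, squared, in $I(\varphi)$ with a weight at least $C^{-1}e^{-2s\sigma}\tau^{-1}$. So \eqref{w} implies
\[
\|w\varphi\|+\|P(w\varphi)\|\leq C\,I(\varphi)^{1/2}.
\]
Thus \eqref{cs} gives $X\leq C\|\chi_\omega\psi_1\|X^{1/2}$, which proves the proposition.
\end{proof}

\section{Observability of the adjoint system}

With the values of $s$ and $\lambda$ fixed in Section 4, let
\[
\kappa_0=\frac s2\big(e^{4\lambda\|\eta\|_\infty}-e^{2\lambda\|\eta\|_\infty}\big).
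\]

\begin{proposition}\label{observ}
Under \eqref{sign}, there is $M>0$ such that \eqref{obs} holds for all $\kappa\geq\kappa_0$ and all solutions of \eqref{adj}.
\end{proposition}

\begin{proof}
The left-hand side of \eqref{obs} is nonincreasing in $\kappa$, so we may take $\kappa=\kappa_0$. Then $\rho_*^{-4}\leq e^{-2s\sigma}$, because $\eta\geq0$. Since $\tau\geq2/T$, Proposition \ref{carl} gives
\begin{equation}\label{int}
\int_0^T\rho_*^{-4}(t)\|\psi(t)\|_\Omega^2\,dt\leq C\|\chi_\omega\psi_1\|^2 .
\end{equation}
This bounds the second term in \eqref{obs}. For the first, \eqref{adj} implies
\[
\frac{d}{dt}\|\psi(t)\|_\Omega^2\geq2\|\Delta\psi(t)\|_\Omega^2-2a\|\psi(t)\|_\Omega^2\geq-2a\|\psi(t)\|_\Omega^2 ,
\]
so that $\|\psi(0)\|_\Omega^2\leq e^{2aT}\|\psi(t)\|_\Omega^2$ for all $t\in[0,T]$. Multiplying by $\rho_*^{-4}(t)$, integrating over $(0,T)$ and using \eqref{int}, we obtain $\|\psi(0)\|_\Omega^2\leq C\|\chi_\omega\psi_1\|^2$.
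\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\kappa_0$ and $M$ as above, and put $\varepsilon_0=(1+M)^{-1}\|S\|^{-2}$. These constants depend only on $\Omega,\omega,\omega_0,T$ and the $a_{jk}$. If $\kappa\geq\kappa_0$ and $\varepsilon<\varepsilon_0$, Propositions \ref{observ} and \ref{red} give (i) and (ii).
\end{proof}

\end{document}
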